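\documentclass[a4paper,10pt]{scrartcl}
\usepackage{amssymb,amsmath,mathrsfs,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}

\begin{document}
\title{\Large Arrow's Sufficiency Condition with Arbitrary Densities: a Converse for Monotone Problems with One State Variable and a Counterexample with Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{Abstract.}
Arrow's concavity condition makes the infinite horizon maximum principle sufficient for optimality, whatever non-negative summable density weights the objective. We determine how far this condition can be weakened for autonomous problems with bounded processes, a free endpoint and no state constraints. The control set is compact and convex, and the dynamics are affine and the payoff concave in the control.
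Suppose there is one state variable, the payoff increases with it, and no control maximizes payoff and growth simultaneously. Then the maximum principle is sufficient for all densities if and only if Arrow's condition holds after one time-independent change of the state variable. Otherwise Skiba points occur for an open set of densities.
With two state variables the converse fails. We construct a polynomial problem in which every extremal is optimal for every density, but no countable family of coordinate systems establishes this by Arrow's condition.
In every dimension, sufficiency for all densities forces the set of payoff streams, with free disposal, to be convex. \\[2mm]
\textbf{Keywords.} Pontryagin Maximum Principle $\cdot$ Infinite Horizon $\cdot$ Arrow Sufficiency Conditions $\cdot$ Hidden Convexity $\cdot$ Skiba Points
\end{abstract}

\section{Introduction}
Concavity is the classical means of turning the maximum principle into a sufficient condition.
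In 1966 Mangasarian \cite{Mangasarian} assumed joint concavity in state and control.
Arrow required only that the maximized Hamiltonian be concave in the state \cite{ArrowKurz,SS}.
Conditions of this type are still the standard tool on the infinite horizon (cf. \cite{AseKry,Bosi}).
Tauchnitz \cite[Theorem 5.1]{Tauchnitz} states Arrow's condition for bounded processes and for objectives $\int_0^\infty\omega(t)f\,dt$ with a general summable density $\omega$.
For autonomous data, a positive density merely rescales the Hamiltonian and the adjoint.
Hence a single concavity assumption yields sufficiency for all densities at once.
We ask how far this assumption can be weakened.
One weakening is evident: concavity depends on the state coordinates, whereas optimality does not.

In this paper we prove that, for a natural class of problems with one state variable, no other weakening is possible (Theorem \ref{Main}).
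The class is defined by assumptions (A) and (B) below.
The endpoint is free, the problem is convex with respect to the control, the payoff increases with the state, and faster growth costs present payoff.
No Legendre condition is imposed, so bang-bang and singular controls are included.
If every extremal is merely a strong local maximizer, for a dense set of densities with bounded support, then there is one coordinate in which the Hamiltonian is concave for all positive adjoints.
With two state variables the corresponding statement is false (Theorem \ref{Plane}).
A weaker form of convexity remains necessary in every dimension (Theorem \ref{Streams}).

For a single given problem, concavity can be replaced by verification functions or coordinate transformations \cite{Krotov,Leitmann,Sorger}.
Sufficiency of the maximum principle has also been characterized by generalized convexity of invexity type (cf. \cite{OliveiraSilva}), which is a condition on pairs of processes.
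These results do not recover concavity of the Hamiltonian, and we know of no earlier result that does.
Closest in spirit is the static theorem of Debreu \& Koopmans \cite{DebreuKoopmans}, which derives convexity of all but one summand from quasiconvexity of a separable sum.

The proof borrows several ideas.
Our coordinate is a least concave function in the spirit of Debreu \cite{Debreu}, built from Pratt's index \cite{Pratt} of the value functions.
The link between backward solvability and smoothness of value functions is due to Barron et al. \cite{BCJS}.
We also adapt a mountain pass argument (cf. \cite{PucciSerrin}) and the nearest point argument for the convexity of suns (cf. \cite{Vlasov}).
The main new steps are an estimate that is uniform in the density (Lemma \ref{Estimate}) and the gluing of value functions belonging to different densities (Lemma \ref{Gluing}).

Section \ref{Problem} contains the assumptions, the converse theorem and examples.
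The proof is given in Section \ref{Proof}, and the counterexample in Section \ref{Counter}.

\section{Problem Formulation and the Converse Theorem}\label{Problem}
We study the problem of \cite{Tauchnitz} with autonomous data, a free endpoint and no state constraints, written as a maximization:
\begin{align}
&J_\omega\big(x_0,u(\cdot)\big)=\int_0^\infty\omega(t)f\big(x(t),u(t)\big)\,dt\to\sup,\label{P1}\\
&\dot x(t)=\varphi\big(x(t),u(t)\big),\qquad x(0)=x_0\in X,\qquad u(t)\in U.\label{P2}
\end{align}
Controls are measurable. The following assumptions, jointly called (A), hold throughout.
\begin{enumerate}
\item[(A1)] $X\subseteq\R^n$ is open and convex, and $U\subset\R^m$ is non-empty, compact and convex.
The mappings $f,\varphi,f_x,\varphi_x$ are continuous on $X\times U$, and $f_x,\varphi_x$ are locally Lipschitz in $x$, uniformly in $u$.
Moreover, $\varphi$ is affine and $f$ is concave in $u$.
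\item[(A2)] For every compact $K\subset X$, the trajectories starting in $K$ exist on $\R_+$ and remain in a common compact subset of $X$.
\end{enumerate}
A \emph{density} is a non-negative, non-zero element of $L_1(\R_+,\R)$.
The set $\Omega$ of densities carries the $L_1$-topology, and $\Omega_b$ is the subset of densities with bounded support.
A density is \emph{rapid} if $\int_0^\infty e^{Ct}\omega(t)\,dt<\infty$ for every $C$.
We write $W_\omega(x_0)$ for the optimal value, and
$$H(t,x,u,p)=\omega(t)f(x,u)+\langle p,\varphi(x,u)\rangle,\qquad
\mathscr H(x,q)=\max_{u\in U}\big[f(x,u)+\langle q,\varphi(x,u)\rangle\big].$$
Thus $\max_uH=\omega(t)\mathscr H\big(x,p/\omega(t)\big)$ whenever $\omega(t)>0$.

\begin{definition}
For a process $(x_*,u_*)$ let $Z$ be a fundamental matrix of $\dot z=-\varphi_x^T(x_*,u_*)z$. The process is an \emph{extremal} if the integral in
\begin{equation}\label{Adjoint}
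p(t)=Z(t)\int_t^\infty Z(s)^{-1}\omega(s)f_x\big(x_*(s),u_*(s)\big)\,ds
\end{equation}
converges absolutely, $p(t)\to0$ as $t\to\infty$, and $u_*(t)$ maximizes $H(t,x_*(t),\cdot,p(t))$ for almost all $t$.
\end{definition}

The adjoint then satisfies $\dot p=-H_x$.
These are the free endpoint conditions of \cite[Theorem 2.9 and Section 4]{Tauchnitz}; for (\ref{Adjoint}) see also \cite{AseKry}.
A process is \emph{optimal} if it is a global maximizer for its own initial state.
It is a \emph{strong local maximizer} if, for some $\varepsilon>0$, it is a maximizer among the processes with this initial state and $\|x-x_*\|_\infty\le\varepsilon$.

\begin{definition}
The problem has \emph{convex payoff streams} if, for any two processes $(x_1,u_1)$, $(x_2,u_2)$ with a common initial state and any $\alpha\in[0,1]$, there is a process $(x,u)$ with this initial state such that
\begin{equation}\label{Convex}
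f\big(x(t),u(t)\big)\ge\alpha f\big(x_1(t),u_1(t)\big)+(1-\alpha)f\big(x_2(t),u_2(t)\big)\quad\mbox{a.e. on }\R_+.
\end{equation}
\end{definition}

\begin{theorem}\label{Streams}
Let (A) hold, with arbitrary $n$. If every extremal is optimal for every rapid density, then the problem has convex payoff streams.
\end{theorem}

For $n=1$ we add two assumptions, jointly called (B), which are typical of growth models.
\begin{enumerate}
\item[(B1)] $f_x\ge0$, and $f_x(x,u)>0$ whenever $u$ maximizes $f(x,\cdot)$.
\item[(B2)] For every $x\in X$, no $u\in U$ maximizes both $f(x,\cdot)$ and $\varphi(x,\cdot)$.
\end{enumerate}

\begin{definition}
Let $n=1$. A \emph{scale} is a function $\psi:X\to\R$ with a positive, locally Lipschitz derivative.
A function $g$ is \emph{$\psi$-concave} if $g\circ\psi^{-1}$ is concave.
A point $x_0$ is a \emph{Skiba point} for $\omega$ (cf. \cite{Skiba}) if, for some $T>0$, the values $x(T)$ of the optimal trajectories starting at $x_0$ do not form an interval.
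\end{definition}

In the coordinate $y=\psi(x)$ the Hamiltonian with adjoint $\eta$ is $\mathscr H(x,\eta\psi'(x))$. Hence (a) below is Arrow's condition in this coordinate.

\begin{theorem}\label{Main}
Let $n=1$ and let (A) and (B) hold. Then the following statements are equivalent:
\begin{enumerate}
\item[(a)] there is a scale $\psi$ such that $x\mapsto\mathscr H\big(x,\eta\psi'(x)\big)$ is $\psi$-concave on $X$ for every $\eta>0$;
\item[(b)] for every density, every extremal is optimal;
\item[(c)] for every density in some dense subset of $\Omega_b$, every extremal is a strong local maximizer;
\item[(d)] the problem has convex payoff streams;
\item[(e)] the densities without Skiba points are dense in $\Omega$.
\end{enumerate}
In this case $\psi$ can be chosen such that $\psi''/\psi'$ is the essential supremum of the family $W_\omega''/W_\omega'$, $\omega\in\Omega_b$.
\end{theorem}

\begin{corollary}\label{Open}
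Let $n=1$, let (A) and (B) hold, and suppose that (a) fails. Then there is a non-empty open set of densities each of which has a Skiba point.
Every rapid density in this set has a non-optimal extremal.
Every density with bounded support in this set has an extremal that is not even a strong local maximizer.
\end{corollary}

We shall often use the following \emph{touching principle}.
If a concave function is touched from below, at an interior point, by a function differentiable at that point, then it is differentiable there with the same derivative.

\begin{example}\label{Affine}
Let $U=[0,1]$, $\varphi=b_0(x)+ub_1(x)$ and $f=f_0(x)-uf_1(x)$ with $b_1,f_1>0$, and let (A) and (B) hold. Then
$$\mathscr H(x,\eta\psi')=f_0+\eta\psi'b_0+f_1\cdot(\eta\kappa-1)_+,\qquad\kappa=\psi'b_1/f_1.$$
Assume (a). At a point $x$ where $\psi''$ exists, choose $\eta=1/\kappa(x)$.
The touching principle, applied to both branches of the positive part, gives $\kappa'(x)=0$.
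So $\psi'=f_1/b_1$ up to a factor, and $\mathscr H(x,\eta\psi')$ is affine in $\eta$ on $[0,1]$ and on $[1,\infty)$.
Consequently the maximum principle is sufficient for all densities if and only if
$$f_0,\qquad f_0+b_0f_1/b_1,\qquad f_1+b_0f_1/b_1$$
are concave functions of $\psi=\int f_1/b_1\,dx$.
For the Ramsey model $\dot x=sF(x)-\delta x$, $f=(1-s)F(x)$, $s\in[s_0,1]$, this says precisely that $F$ is concave.
\end{example}

\begin{example}
(1) Densities that are not monotone are indispensable in Theorem \ref{Main}.
Let $\varphi=\sin x-2x+u$, $f=x-2u$ and $U=[0,1]$. By Example \ref{Affine}, (a) fails.
Now let $\omega$ be non-increasing. Since $\varphi_x\le-1$, we have $p\le\omega$, so every extremal has $u=0$ where $\omega>0$.
Any control $u$ raises $x(t)$ above the uncontrolled trajectory by at most $\int_0^te^{s-t}u(s)\,ds$.
It therefore gains at most $\int\omega u$ and costs $2\int\omega u$. Thus all these extremals are optimal.

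(2) Assumption (B2) cannot be dropped.
If $U$ is a point, $\varphi=x-x^3$ and $f=x$, then (b) is trivial.
But (a), with $\eta\to\infty$, would make $\psi'\varphi$ a $\psi$-concave function with exactly three zeros.
\end{example}

\section{The Proof of the Converse Theorem}\label{Proof}
\subsection{Relaxed Controls}\label{Relaxed}
We use the following standard facts (cf. \cite{Warga}).
The set $\mathscr R$ of measurable families $\nu=(\nu_t)$ of probability measures on $U$ is convex, compact and metrizable in the weak$^*$ topology of $L_1(\R_+,C(U))^*$.
Write $\varphi(x,\nu_t)=\int\varphi(x,u)\,d\nu_t(u)$, and similarly for other functions.
The solution $x^\nu$ of $\dot x=\varphi(x,\nu_t)$ depends continuously on $(x_0,\nu)$, uniformly on bounded intervals.
The stream $f^\nu(t)=f(x^\nu(t),\nu_t)$ depends weak$^*$ continuously on $(x_0,\nu)$.
Hence $J_\omega(x_0,\nu)=\int_0^\infty\omega f^\nu dt$ is continuous in $(\omega,x_0,\nu)$.

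By (A1), the barycenter $\bar u(t)$ of $\nu_t$ is an ordinary control with the same trajectory and with $f(x^\nu,\bar u)\ge f^\nu$.
Therefore optimal processes exist, and relaxation changes neither the value nor the set of optimal trajectories.
If densities converge in $\Omega$ and initial states converge in $X$, then corresponding optimal trajectories have a subsequence converging to an optimal trajectory.

Fix $x_0$ and a rapid density $\omega$, and define $p^\nu$ by (\ref{Adjoint}).
Let $C>0$ bound $\|\varphi_x\|$ along all trajectories from $x_0$.
Then $p^\nu(t)=O(e^{-Ct})$, uniformly in $\nu$.
For $\nu^\varepsilon=\nu+\varepsilon(\mu-\nu)$, $\mu\in\mathscr R$, the variational equation gives $\partial_\varepsilon f^{\nu^\varepsilon}(t)=O(e^{Ct})$.
So we may differentiate under the integral, and Fubini's theorem yields
\begin{equation}\label{Derivative}
\frac{d}{d\varepsilon}J_\omega(x_0,\nu^\varepsilon)\Big|_{\varepsilon=0}
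=D_\omega(\nu,\mu):=\int_0^\infty\big[H(t,x^\nu,\mu_t,p^\nu)-H(t,x^\nu,\nu_t,p^\nu)\big]\,dt.
\end{equation}
In the same way, $\nabla_{x_0}J_\omega(x_0,\nu)=p^\nu(0)$.
By dominated convergence, $p^\nu(t)$ is continuous in $\nu$ and $D_\omega$ is continuous on $\mathscr R\times\mathscr R$.

We call $\nu$ \emph{stationary} if $D_\omega(\nu,\mu)\le0$ for all $\mu$.
Equivalently, $\nu_t$ is concentrated on the maximizers of $H(t,x^\nu(t),\cdot,p^\nu(t))$ for almost all $t$.
In particular, optimal processes for rapid densities are extremals.

\begin{lemma}\label{Barycenter}
If $\omega$ is rapid and $\nu$ is stationary, then $(x^\nu,\bar u)$ is an extremal with the same value as $\nu$.
\end{lemma}

\textbf{Proof.} The function $x\mapsto\omega(t)[f(x,\bar u(t))-f(x,\nu_t)]$ is non-negative.
By stationarity it vanishes at $x^\nu(t)$ for almost all $t$, and hence so does its gradient.
Thus passing to $\bar u$ preserves the value, the adjoint and the maximum condition. \hfill$\square$

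\begin{lemma}\label{Positive}
Let $n=1$ and let (B1) hold. Every extremal satisfies $p\ge0$ and $p(0)>0$.
For rapid $\omega$ the function $W_\omega$ is strictly increasing.
\end{lemma}

\textbf{Proof.} Formula (\ref{Adjoint}) gives $p\ge0$.
If $p(0)=0$, then $\omega f_x=0$ a.e. and $p\equiv0$.
Then $u_*(t)$ maximizes $f(x_*(t),\cdot)$ for almost all $t$ with $\omega(t)>0$, contrary to (B1).
For rapid $\omega$ let $u$ be optimal at $x_0$.
The minorant $J_\omega(\cdot,u)$ of $W_\omega$ is non-decreasing and touches $W_\omega$ at $x_0$ with positive derivative.
So $W_\omega(z)>W_\omega(x_0)$ for $z>x_0$. \hfill$\square$

\subsection{Arrow's Argument in the New Coordinate}
The transformed dynamics are only Lipschitz continuous, so we include the verification argument.

\begin{lemma}\label{Arrow}
Under the assumptions of Theorem \ref{Main}, (a) implies (b).
\end{lemma}

\textbf{Proof.} Let $(x_*,u_*)$ be an extremal.
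The functions $\beta=\psi'\circ x_*$ and $\eta=p/\beta\ge0$ are locally absolutely continuous.
Fix a time $t$ at which $x_*,p,\beta$ are differentiable and at which the state equation, the adjoint equation and the maximum condition hold.

The function $x\mapsto\psi'(x)\varphi(x,u_*(t))$ has the derivative $\dot\beta+\beta\varphi_x$ at $x_*(t)$.
Indeed, if $\dot x_*(t)=0$, then the factor $\varphi$ vanishes at $x_*(t)$, and $\dot\beta(t)=0$ because $\psi'$ is Lipschitz.
Otherwise $\psi'(x_*(t)+s\dot x_*(t))=\beta(t+s)+o(s)$ shows that $\psi''(x_*(t))$ exists and equals $\dot\beta/\dot x_*$.

Put
$$k(x,u)=\omega(t)f(x,u)+\eta(t)\psi'(x)\varphi(x,u)+\dot\eta(t)\psi(x).$$
Then $k(\cdot,u_*(t))$ has the derivative $\omega f_x+p\varphi_x+\dot p=0$ at $x_*(t)$, where it touches $\max_uk(\cdot,u)$ from below.
This maximum is $\psi$-concave by (a); the cases $\omega(t)=0$ and $\eta(t)=0$ follow by continuity.
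So $k(x,u)\le k(x_*(t),u_*(t))$ on $X\times U$.
Integration along any process with $x(0)=x_*(0)$ gives
$$\int_0^T\omega\big[f(x,u)-f(x_*,u_*)\big]\,dt\le\eta(T)\big[\psi(x_*(T))-\psi(x(T))\big].$$
The right-hand side tends to zero by (A2) and $p(T)\to0$. \hfill$\square$

\subsection{Payoff Streams and Skiba Points}
\textbf{Proof of Theorem \ref{Streams}.}
Let $z(t)$ be the right-hand side of (\ref{Convex}). The functional
$$\Phi(\nu)=\int_0^\infty e^{-t^2}\big(z(t)-f^\nu(t)\big)_+^2\,dt$$
is a continuous convex function of $f^\nu\in L_2(e^{-t^2}dt)$, and hence is lower semicontinuous on $\mathscr R$.
Let $\nu$ minimize $\Phi$, and put $\omega=e^{-t^2}(z-f^\nu)_+$.
If $\omega=0$ a.e., the barycenter of $\nu$ satisfies (\ref{Convex}).

Otherwise $\omega$ is a rapid density.
The derivative of $\Phi$ at $\nu$ in the direction $\mu-\nu$ is $-2D_\omega(\nu,\mu)$, so $\nu$ is stationary for $\omega$.
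By Lemma \ref{Barycenter} and the hypothesis, $\nu$ is optimal for $\omega$.
Therefore $\int\omega f^\nu\ge\int\omega z$.
This contradicts $\int\omega(z-f^\nu)=\Phi(\nu)>0$. \hfill$\square$\\

For the rest of this section let $n=1$ and let (B) hold.

\begin{lemma}\label{NoSkiba}
If the problem has convex payoff streams, then no positive rapid density has a Skiba point.
\end{lemma}

\textbf{Proof.} Let the two processes in (\ref{Convex}) be optimal.
Then the third one is optimal too, and equality holds a.e.
With $W=W_{\omega(T+\cdot)}$, Bellman's principle gives
$$W(x(T))=\alpha W(x_1(T))+(1-\alpha)W(x_2(T)).$$
Since $W$ is strictly increasing, every point between $x_1(T)$ and $x_2(T)$ equals $x(T)$ for a suitable $\alpha$. \hfill$\square$

\begin{lemma}\label{Pass}
If a rapid density $\omega$ has a Skiba point $x_0$, then a non-optimal extremal starts at $x_0$.
If $\omega\in\Omega_b$, then some extremal starting at $x_0$ is not a strong local maximizer.
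\end{lemma}

\textbf{Proof.} Write $J=J_\omega(x_0,\cdot)$.
We show that some stationary point is not a local maximizer of $J$ on $\mathscr R$. Suppose the contrary.

Since $x_0$ is a Skiba point, there are maximizers $\nu',\nu''$ in different components of the set of global maximizers.
Let $c$ be the supremum of the levels $c'$ for which they lie in one component of $\{J\ge c'\}$.
A decreasing intersection of compact connected sets is connected.
So $\nu',\nu''$ lie in one component $\mathscr C$ of $\{J\ge c\}$, and $c<\max J$.
Put $\mathscr Z=\mathscr C\cap\{J=c\}$.

The set of stationary points in $\mathscr Z$ is closed.
It is also open in $\mathscr C$: such a point is a local maximizer, so all nearby points of $\mathscr C$ have the value $c$, are local maximizers, and hence are stationary.
This set does not contain $\nu'$. Therefore it is empty.

Now cover $\mathscr Z$ by finitely many open sets $O_i=\{\nu\,|\,D_\omega(\nu,\mu_i)>0\}$, $i\ge1$, and put $O_0=\mathscr R\setminus\mathscr Z$.
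With a subordinate partition of unity $(\chi_i)$ define
$$\mu(\nu)=\chi_0(\nu)\nu+\sum_{i\ge1}\chi_i(\nu)\mu_i,\qquad\Theta_\varepsilon(\nu)=\nu+\varepsilon\big(\mu(\nu)-\nu\big).$$
The continuous map $\Theta_\varepsilon$ fixes $\nu'$ and $\nu''$. The derivative
$$\partial_\varepsilon J(\Theta_\varepsilon(\nu))=(1-\varepsilon)^{-1}D_\omega\big(\Theta_\varepsilon(\nu),\mu(\nu)\big)$$
is continuous in $(\varepsilon,\nu)$ and positive on $\{0\}\times\mathscr Z$.
Hence, for all small $\varepsilon>0$, we have $J\circ\Theta_\varepsilon>c$ on a fixed neighborhood of $\mathscr Z$ in $\mathscr C$.
By compactness the same holds on the rest of $\mathscr C$.
So $\Theta_\varepsilon(\mathscr C)$ is a compact connected set containing $\nu',\nu''$ on which $J>c$. This contradicts the definition of $c$.

We obtain a stationary $\nu$ and a sequence $\nu^k\to\nu$ with $J(\nu^k)>J(\nu)$.
Lemma \ref{Barycenter} gives the first assertion.

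Let now $\omega=0$ after time $T$. Changing a control after $T$ affects neither its value nor its extremality.
By (B2) there are $u_\pm\in U$ with $\varphi(x^\nu(T),u_-)<\varphi(x^\nu(T),u_+)$.
Continue the extremal after $T$ with the constant control $(u_-+u_+)/2$.
The barycenters of $\nu^k$ have larger values, and their trajectories converge to $x^\nu$ uniformly on $[0,T]$.
For large $k$, continue them with $u_-$ or $u_+$ until they meet the extremal, and follow it afterwards.
The distance to the extremal does not increase after $T$. So these better trajectories converge to it uniformly on $\R_+$. \hfill$\square$

\subsection{A Uniform Estimate for the Value Functions}
In this subsection and the next we assume statement (e).

\begin{lemma}\label{Backward}
For every compact interval $L\subset X$ there are $\tau,M>0$ with $L+[-M\tau,M\tau]\subset X$ and the following properties.
For all $\omega\in\Omega$, $T\in(0,\tau]$ and $c\in L$, some optimal trajectory satisfies $x(T)=c$.
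Every trajectory with $x(T)=c$ satisfies $|x(t)-c|\le MT$ on $[0,T]$.
\end{lemma}

\textbf{Proof.} Choose $r>0$ with $L+[-r,r]\subset X$.
Let $M$ bound $|\varphi|$ on a compact set containing all trajectories that start in this interval, and put $\tau=r/M$.
This gives the last assertion.

Let $\omega$ have no Skiba point.
Consider the initial states in $[c-r,c+r]$ that have an optimal trajectory with $x(T)\le c$, and those that have one with $x(T)\ge c$.
These two sets are closed, cover the interval, and contain $c-r$ and $c+r$, respectively.
So they have a common point. As it is not a Skiba point, it has an optimal trajectory with $x(T)=c$.
For arbitrary $\omega$, use (e) and pass to the limit as in Section \ref{Relaxed}. \hfill$\square$

\begin{lemma}\label{Estimate}
Every $W_\omega$ with $\omega\in\Omega_b$ is a scale.
Every $\bar x\in X$ has a neighborhood on which $W_\omega''\le CW_\omega'$ a.e., with a constant $C$ independent of $\omega\in\Omega_b$.
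\end{lemma}

\textbf{Proof.} By (B2) and the upper semicontinuity of sets of maximizers, there are numbers $v_1<v_2$, $\varepsilon\in(0,1)$ and a compact interval $N\subset X$ around $\bar x$ such that, for $x\in N$, every maximizer $u$ of $f(x,\cdot)+q\varphi(x,\cdot)$ satisfies
\begin{equation}\label{Speeds}
\varphi(x,u)\le v_1\ \mbox{ if }0\le q\le\varepsilon,\qquad\varphi(x,u)\ge v_2\ \mbox{ if }q\ge1/\varepsilon.
\end{equation}
Let $T>0$ be small; its size will not depend on $\omega$.
Fix a smooth function $w:[0,T]\to[\varepsilon/2,2/\varepsilon]$ equal to $\varepsilon/2$ on the first third of $[0,T]$ and to $2/\varepsilon$ on the last third.

Let $W=W_\omega$ with $\omega\in\Omega_b$, and let $c$ lie in a fixed compact neighborhood of $\bar x$ in the interior of $N$.
Choose an optimal control $u_c$ at $c$.
By Lemma \ref{Positive} we may multiply $\omega$ by a positive constant so that $J_\omega(\cdot,u_c)$ has the derivative $1$ at $c$.
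Consider the density equal to $w$ on $[0,T]$ and to $\omega(\cdot-T)$ afterwards.
By Lemma \ref{Backward} it has an optimal process $(x,u)$ with $x(T)=c$, and we may continue this process with $u_c$.
Its adjoint then satisfies $p(T)=1$.
For small $T$ it follows that $x(t)\in N$ and $1/2\le p(t)\le2$ on $[0,T]$.
By (\ref{Speeds}) with $q=p/w$, we have $\dot x\ge v_2$ on the first third and $\dot x\le v_1$ on the last third.

We vary this process by a change of time.
Let $\rho$ equal $1$, $0$, $-1$ on the three thirds.
For $|s|\le1/2$ the map $\vartheta_s(t)=t+s\int_0^t\rho$ is a bi-Lipschitz bijection of $[0,T]$.
Let $\dot x_s=(1+s\rho)\varphi(x_s,u)$ with $x_s(0)=x(0)$.
The process $(x_s,u)\circ\vartheta_s^{-1}$ has the endpoint and payoff
$$E(s)=x_s(T),\qquad P(s)=\int_0^T(1+s\rho)\,w(\vartheta_s)f(x_s,u)\,dt.$$
By (A), the derivatives $E'$ and $P'$ have a Lipschitz constant $C_1$ independent of $\omega$, $c$ and $u$.
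For small $T$,
$$E'(0)=\int_0^T\exp\Big(\int_t^T\varphi_x\Big)\rho(t)\dot x(t)\,dt\ge\frac T3(v_2-v_1)-O(T^2)\ge\frac T4(v_2-v_1)=:\kappa.$$

Optimality gives $P(s)+W(E(s))\le P(0)+W(c)$.
This remains true with the minorant $J_\omega(\cdot,u_c)$ in place of $W$, so $P'(0)+E'(0)=0$. Therefore
$$W(E(s))-W(c)\le P(0)-P(s)\le E(s)-c+C_1s^2.$$
For small $s$ we have $|E(s)-c|\ge\kappa|s|/2$, and these values $E(s)$ cover a neighborhood of $c$.
Together with the minorant, this shows that $W'(c)$ exists and equals $1$.
Undoing the normalization, we get $W'(c)>0$ and, with $C=8C_1/\kappa^2$,
\begin{equation}\label{Semi}
W(z)\le W(c)+W'(c)\Big[(z-c)+\frac C2(z-c)^2\Big]\quad\mbox{for $z$ near $c$}.
\end{equation}

Since $\omega$ has bounded support, the derivatives of the functions $J_\omega(\cdot,u)$ are locally Lipschitz, uniformly in $u$.
So their supremum $W$ is locally semiconvex, and $W'$ is locally bounded.
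By (\ref{Semi}), $W$ is also locally semiconcave.
Hence $W'$ is locally Lipschitz, and (\ref{Semi}) gives $W''\le CW'$ a.e. \hfill$\square$\\

For a scale $g$ put $\gamma_g=g''/g'$.
Let $\Gamma$ be the essential supremum of the family $\gamma_{W_\omega}$, $\omega\in\Omega_b$, that is, its least upper bound in the a.e. order.
It is the pointwise supremum of a countable subfamily $\gamma_{W_1},\gamma_{W_2},\dots$, and it is locally bounded by Lemma \ref{Estimate}.
From now on $\psi$ denotes a scale with $\gamma_\psi=\Gamma$.
For $\omega\in\Omega_b$ the quotient $W_\omega'/\psi'$ is non-increasing. Thus \emph{every $W_\omega$, $\omega\in\Omega_b$, is $\psi$-concave}.

\subsection{Gluing of Terminal Payoffs}
Fix a compact interval $L\subset X$ and $T\in(0,\tau]$, with $\tau$ from Lemma \ref{Backward}.
For a continuous function $g$ on $X$, the \emph{$g$-payoff} of a process on $[0,T]$ is $\int_0^Tf(x,u)\,dt+g(x(T))$.
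Let $S_Tg(z)$ be its maximum over the processes starting at $z$, and call the maximizers \emph{$g$-optimal}.
We denote processes by their trajectories.
Tails of $g$-optimal processes are optimal, which gives the following \emph{exchange principle}:
if a process meets a $g$-optimal process, then switching to the latter at the meeting time does not decrease its $g$-payoff.

\begin{definition}
A scale $g$ is \emph{good} if, for every $\lambda>0$,
\begin{enumerate}
\item[(G1)] $S_T(\lambda g)$ is $\psi$-concave on $X$;
\item[(G2)] every point of $L$ is the endpoint of a $\lambda g$-optimal process.
\end{enumerate}
\end{definition}

Increasing affine transformations preserve goodness.
Every $W_\omega$ with $\omega\in\Omega_b$ is good.
Indeed, $S_T(\lambda W_\omega)$ is the value function of the density equal to $1$ on $[0,T]$ and to $\lambda\omega(\cdot-T)$ afterwards. This gives (G1), and Lemma \ref{Backward} gives (G2).

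A scale that is a locally uniform limit of good scales is good.
For (G1) this follows from (A2).
For (G2) it follows from the compactness of $\mathscr R$, because all processes ending in $L$ start in the compact set $L+[-M\tau,M\tau]$.

\begin{lemma}\label{Gluing}
Let $g_1,g_2$ be good and let $c\in L$. Then there is a good scale $g$ with $\gamma_g=\gamma_{g_1}$ a.e. on $L\cap(-\infty,c)$ and $\gamma_g=\gamma_{g_2}$ a.e. on $L\cap(c,\infty)$.
\end{lemma}

\textbf{Proof.} Put $d=\log(g_1'/g_2')$ and define the scale
$$g^c(z)=\begin{cases}g_1(z),&z\le c,\\ g_1(c)+e^{d(c)}\big(g_2(z)-g_2(c)\big),&z\ge c.\end{cases}$$
In Steps 1--3 we assume that $c$ is interior to $L$ and that $d'(c)$ exists and is non-zero. We show that $g^c$ is good.
After an affine transformation of $g_2$, both scales have the same value and derivative at $c$.
Since they may be multiplied by a common factor, it suffices to treat $\lambda=1$.

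\emph{Step 1: some process $\xi$ ending at $c$ is optimal for both $g_1$ and $g_2$.}
The function $g_1'-g_2'$ changes sign strictly at $c$.
So there are an open interval $N\subset L$ around $c$ and indices $\{i,j\}=\{1,2\}$ with $g_i<g_j$ on $N\setminus\{c\}$.
By (G2), choose a $g_j$-optimal process $\xi$ ending at $c$, and let $A$ be its payoff.
Every process from $\xi(0)$ that ends in $N$ has $g_i$-payoff at most $A$. The payoff is less than $A$ if the process ends in $N\setminus\{c\}$.

Suppose a process $x$ from $\xi(0)$ has $g_i$-payoff greater than $A$. Then $x(T)\notin N$.
By (G2), some $g_i$-optimal process $\zeta$ ends at a point of $N$ strictly between $c$ and $x(T)$.
Since $x(0)=\xi(0)$, the process $\zeta$ meets $x$ or $\xi$.
Switching from that process to $\zeta$ gives a process from $\xi(0)$ that ends in $N\setminus\{c\}$ and has $g_i$-payoff at least $A$.
This is a contradiction. So $\xi$ is $g_i$-optimal as well.

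\emph{Step 2: $S_Tg^c(z)=S_Tg_1(z)$ for $z\le\xi(0)$, and $S_Tg^c(z)=S_Tg_2(z)$ for $z\ge\xi(0)$.}
A process from $z\le\xi(0)$ that ends to the right of $c$ meets $\xi$.
By Step 1, switching to $\xi$ decreases neither its $g_1$-payoff nor its $g_2$-payoff, and the latter is its $g^c$-payoff.
So both $S_Tg_1(z)$ and $S_Tg^c(z)$ are attained by processes ending in $(-\infty,c]$, where $g_1=g^c$.
The other case is symmetric.

\emph{Step 3: $g^c$ is good.}
Keep the control of $\xi$ fixed and vary the initial state.
The resulting payoffs are differentiable minorants of $S_Tg_1$ and $S_Tg_2$ that touch them at $\xi(0)$.
They have the same derivative there, because $g_1'(c)=g_2'(c)$.
By the touching principle, the $\psi$-concave functions $S_Tg_1$ and $S_Tg_2$ have the same value and derivative at $\xi(0)$.
Now Step 2 gives (G1).

For (G2) let $c'\in L$, say $c'\le c$, and let $\zeta$ be a $g_1$-optimal process ending at $c'$.
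If $\zeta(0)>\xi(0)$, then $\zeta$ meets $\xi$, and switching from $\xi$ to $\zeta$ gives a $g_1$-optimal process from $\xi(0)$ to $c'$.
So we may assume $\zeta(0)\le\xi(0)$. Then $\zeta$ is $g^c$-optimal by Step 2.

\emph{Step 4: arbitrary $c$.}
Let $E$ be the closure of the set of points treated in Steps 1--3.
The scale $g^{c'}$ depends continuously on $c'$, so it is good for all $c'\in E$.
Moreover, $\gamma_{g_1}-\gamma_{g_2}=d'=0$ a.e. on $L\setminus E$.
If $E$ is empty, take $g=g_1$. Otherwise take $g=g^{c'}$, where $c'$ is a point of $E$ nearest to $c$. \hfill$\square$

\subsection{Completion of the Proof}
Lemma \ref{Arrow} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial.
Theorem \ref{Streams} gives (b)$\Rightarrow$(d).
Both $\Omega_b$ and the positive rapid densities are dense in $\Omega$.
So Lemma \ref{Pass} gives (c)$\Rightarrow$(e), and Lemma \ref{NoSkiba} gives (d)$\Rightarrow$(e).

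It remains to prove (e)$\Rightarrow$(a).
Let $K$ and $L$ be compact intervals in $X$ with $K$ in the interior of $L$.
Let $T\le\tau$ be so small that trajectories starting in $K$ remain in $L$ on $[0,T]$.
Partition $L$ into finitely many intervals and assign one of the functions $W_i$ to each of them.
By repeated use of Lemma \ref{Gluing}, there is a good scale $g$ such that $\gamma_g$ equals the assigned $\gamma_{W_i}$ on each interval.

Measurable sets can be approximated by finite unions of intervals.
Hence $\max_{i\le k}\gamma_{W_i}$ is a limit in $L_1(L)$ of such functions $\gamma_g$. Letting $k\to\infty$, the same holds for $\Gamma$.
So there are good scales $g_k$ with $\gamma_{g_k}\to\gamma_\psi$ in $L_1(L)$.
Normalize them to have the value and derivative of $\psi$ at one point of $L$. Then $g_k\to\psi$ uniformly on $L$.

For $\eta>0$ it follows that $S_T(\eta g_k)\to S_T(\eta\psi)$ on $K$.
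Thus $S_T(\eta\psi)$ is $\psi$-concave on $K$, and so is
$$\frac{S_T(\eta\psi)(z)-\eta\psi(z)}{T}=\max_{x(0)=z}\frac1T\int_0^T\big[f(x,u)+\eta\psi'(x)\varphi(x,u)\big]\,dt.$$
As $T\to0$, this converges to $\mathscr H(z,\eta\psi'(z))$.
The scale $\psi$ does not depend on $K$, $L$ or $T$, so (a) follows. Theorem \ref{Main} is proved.

For Corollary \ref{Open}, take the complement of the closure of the set of densities without Skiba points, and apply Lemma \ref{Pass}. \hfill$\square$

\section{A Counterexample with Two State Variables}\label{Counter}
Let $X=\{x\in\R^2\,|\,\|x\|<1/20\}$ with the Euclidean norm, $a=(1/20,1/20)$ and $m(x)=-\|x-a\|^2/2$.
With the control $u=(v,\sigma)\in\R^2\times\R$ we consider
\begin{equation}\label{Ex}
\int_0^\infty\omega(t)\big[m(x)-\sigma\big]\,dt\to\sup,\qquad\dot x=v-(20+\sigma)x,\qquad\|v\|\le\sigma\le1.
\end{equation}
The discs around $0$ with radius in $[1/21,1/20)$ are invariant, so (A) holds.
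The analogues of (B) hold as well.
Both components of $f_x=a-x$ are positive on $X$, and $u=0$, the only maximizer of $f(x,\cdot)$, maximizes $\langle q,\varphi(x,\cdot)\rangle$ for no $q\ne0$.
On $X$ we have $\|a\|+\|x\|\le1/8$ and
\begin{equation}\label{Ham}
\mathscr H(x,q)=m(x)-20\langle q,x\rangle+\big(\|q\|-\langle q,x\rangle-1\big)_+.
\end{equation}

\begin{definition}
A \emph{chart} is a diffeomorphism $\Psi$ with locally Lipschitz derivative from an open subset of $X$ onto an open subset of $\R^2$.
Let an extremal start at a point $x_0$ of its domain, and put $\eta(t)=\Psi'(x_*(t))^{-T}p(t)$.
The chart \emph{passes the Arrow test} for this extremal if there is a ball around $\Psi(x_0)$ on which
$$y\mapsto\max_{u\in U}H\big(t,x,u,\Psi'(x)^T\eta(t)\big),\qquad x=\Psi^{-1}(y),$$
is concave for almost all sufficiently small $t>0$.
\end{definition}

This is less than \cite[Theorem 5.1]{Tauchnitz} requires in the coordinates $y=\Psi(x)$, since only the beginning of the extremal is tested.

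\begin{theorem}\label{Plane}
In problem (\ref{Ex}) the following statements hold:
\begin{enumerate}
\item[(a)] for every density, every extremal is optimal;
\item[(b)] for every countable family of charts and almost every $x_0\in X$, there are a density $\omega(t)=(\varepsilon+t)e^{-rt}$ with $\varepsilon,r>0$ and an extremal starting at $x_0$ for which no chart of the family passes the Arrow test.
\end{enumerate}
\end{theorem}

For (a) we use coordinates that turn with the adjoint. For a unit vector $\theta$, with $\theta^\perp$ its rotation by $\pi/2$, put
\begin{equation}\label{Coordinates}
y_1(x)=-\log\big(1-\langle\theta,x\rangle\big),\qquad y_2(x)=\frac{\langle\theta^\perp,x\rangle}{1-\langle\theta,x\rangle}.
\end{equation}
They are suggested by the Funk metric of the unit disc, whose dual norm is $\|q\|-\langle q,x\rangle$.

\begin{lemma}\label{Tangent}
As a function of $y=(y_1,y_2)\in y(X)$, the function $m$ lies below each of its tangent planes.
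\end{lemma}

\textbf{Proof.} Let $x,z\in X$ and $\ell=1-\langle\theta,z\rangle$.
Write $\Delta=x-z=s(\theta-z)+w\theta^\perp$.
Then $s=\langle\theta,\Delta\rangle/\ell$ and $w=\langle\theta^\perp,\Delta+sz\rangle$, so $|s|,|w|\le1.1\|\Delta\|\le0.11$.
Direct computation gives
$$y(x)-y(z)=\Big(-\log(1-s),\ \frac{w}{\ell(1-s)}\Big).$$
Hence $y'(z)^{-1}(y(x)-y(z))=\Delta+R$, where
$$R=\big(-\log(1-s)-s\big)(\theta-z)+\frac{sw}{1-s}\theta^\perp,\qquad\|R\|\le4\|\Delta\|^2.$$
Since $\|a-z\|\le1/8$, we get
$m(x)-m(z)=\langle a-z,\Delta\rangle-\frac12\|\Delta\|^2\le\langle a-z,\Delta+R\rangle$, as claimed. \hfill$\square$\\

\textbf{Proof of Theorem \ref{Plane}.}
(a) Let $(x_*,u_*)$ be an extremal, and let $T_\omega\le\infty$ be the end of the support of $\omega$. By (\ref{Adjoint}),
$$p(t)=\int_t^\infty\omega(s)\exp\Big(-\int_t^s(20+\sigma_*)\Big)\big(a-x_*(s)\big)\,ds.$$
So $p(t)\ne0$ for $t<T_\omega$, and $p(t)\to0$ as $t\to T_\omega$.
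On $[0,T_\omega)$ the functions $\theta=p/\|p\|$ and $\lambda=\|p\|-\langle p,x_*\rangle>0$ are locally absolutely continuous.
Define $V(t,x)=-\lambda(t)\log(1-\langle\theta(t),x\rangle)$. With the coordinates (\ref{Coordinates}) for $\theta(t)$,
$$V_x(t,x_*(t))=p(t),\qquad\|V_x\|-\langle V_x,x\rangle=\lambda,\qquad\langle V_x,x\rangle=\lambda(e^{y_1}-1).$$
For almost every fixed $t$ put $k(x,u)=\omega f(x,u)+\langle V_x,\varphi(x,u)\rangle+V_t$. Then
$$\max_uk(x,u)=\omega m(x)+(\lambda-\omega)_+-20\lambda(e^{y_1}-1)+\dot\lambda y_1+\lambda\langle\dot\theta,\theta^\perp\rangle y_2.$$
By Lemma \ref{Tangent}, this smooth function of $y$ lies below its tangent planes.
At $x_*(t)$ it is touched from below by $k(\cdot,u_*(t))$, whose gradient there is
$\omega f_x+\varphi_x^Tp+\frac d{dt}V_x(t,x_*(t))=0$.
Therefore $k(x,u)\le k(x_*(t),u_*(t))$ on $X\times U$.
For any process with $x(0)=x_*(0)$ and any $T<T_\omega$ we obtain
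$$\int_0^T\omega\big[f(x,u)-f(x_*,u_*)\big]\,dt\le V(T,x_*(T))-V(T,x(T)).$$
The right-hand side tends to zero as $T\to T_\omega$.

(b) Take $x_0\notin\R a$ such that $\Psi'$ is differentiable at $x_0$ for every chart $\Psi$ of the family that is defined there.
By Rademacher's theorem, almost every $x_0$ has this property.

\emph{Step 1: a continuum of extremals.}
Let $u_*=0$, so that $x_*(t)=e^{-20t}x_0$.
For $\omega(t)=(\varepsilon+t)e^{-rt}$ the adjoint is $p(t)=e^{-rt}P(t)$, where
$$P(t)=(\varepsilon+t)A_1(t)+A_2(t),\qquad A_j(t)=\frac a{(r+20)^j}-\frac{x_*(t)}{(r+40)^j}.$$
We have $\|A_j\|\le20^{-j}/8$, $\|\dot x_*\|\le e^{-20t}$ and $\|\dot A_j\|\le40^{-j}e^{-20t}$.
Put $\Lambda=\|P\|-\langle P,x_*\rangle$. By (\ref{Ham}), the process is an extremal if $\Lambda(t)\le\varepsilon+t$ for all $t$.

The map $\varepsilon\mapsto\Lambda(0)$ sends $[0,1]$ into $(0,1)$ and has a Lipschitz constant less than $1/100$.
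Let $\varepsilon=\varepsilon(r)$ be its fixed point, which is continuous in $r$.
Since $(1+t)e^{-20t}\le1$, the bounds above give $\|\dot P\|\le1/20$ and $\|P\|\,\|\dot x_*\|\le1/100$. Hence $|\dot\Lambda|<1$.
So the process is an extremal for every $r>0$, and $q=p(0)/\omega(0)$ satisfies
\begin{equation}\label{Switch}
\|q\|-\langle q,x_0\rangle=1.
\end{equation}
The vector $q$ is a positive multiple of $a-\kappa(r)x_0$, where $\kappa$ is continuous and
$$\Big(\frac{r+20}{r+40}\Big)^2\le\kappa(r)\le\frac{r+20}{r+40}.$$
Thus $\kappa(r)<1$ and $\kappa(r)\to1$ as $r\to\infty$.
Since $a$ and $x_0$ are linearly independent, $\theta=q/\|q\|$ takes uncountably many values.

\emph{Step 2: one chart passes the test for at most four values of $\theta$.}
Suppose that $\Psi$ passes the test for one of these extremals, and put $Q(x)=\Psi'(x)^T\Psi'(x_0)^{-T}q$.
Letting $t\to0$, we see that $\mathscr H(x,Q(x))$ is a concave function of $\Psi(x)$ near $x_0$.
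The field $Q$ is a gradient, so $G(q):=Q'(x_0)$ is a symmetric matrix. It depends linearly on $q$.

By (\ref{Switch}), the two branches in (\ref{Ham}) agree at $x_0$.
The touching principle shows that the gradient of $\|Q(x)\|-\langle Q(x),x\rangle$ vanishes at $x_0$. After division by $\|q\|$ this reads
$$G(\theta)(\theta-x_0)-\theta=0.$$
The components of the left-hand side are trigonometric polynomials of degree at most two in the angle of $\theta$.
If there are more than four solutions, the equation holds for all unit vectors.
Comparing $\theta$ with $-\theta$ then gives $G(\theta)\theta=0$ and $G(\theta)x_0=-\theta$. By symmetry,
$$-1=\langle\theta,G(\theta)x_0\rangle=\langle G(\theta)\theta,x_0\rangle=0,$$
which is impossible.
So a countable family of charts covers only countably many of the directions found in Step 1. \hfill$\square$

\section{Conclusions}
Under (A) and (B), a condition on the data that guarantees sufficiency of the maximum principle for all densities must imply Arrow's condition in some scale.
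In this sense Theorem 5.1 of \cite{Tauchnitz} can be improved by a change of the state variable and by nothing else.
With two state variables there is room for a real improvement, since coordinates depending on the direction of the adjoint can succeed where no countable family of fixed charts does.
Under (A), in any dimension, a criterion for global optimality that is valid for all densities is confined to problems with convex payoff streams.
We leave open whether, for $n\ge2$, sufficiency for all densities can be characterized by concavity in coordinates that depend on the adjoint.

\end{document}
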